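# An optimal reduction from approximate reinforcement learning to agnostic KWIK learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Szita and Szepesvári (2011) turned any agnostic "knows what it knows" (KWIK) model learner into a reinforcement learning agent. Their guarantee loses five times the model error per step, and their mistake bound is the learner's KWIK-bound multiplied by roughly the horizon over the accuracy. We determine what the best such reduction achieves. By running the learner at all accuracies, we replace the KWIK-bound by its integral over the accuracy, and the factor five by two. For KWIK-bounds of order $\epsilon^{-p}$ with $p>1$, this saves a factor $1/\epsilon$. The guarantee holds for all $\epsilon$ simultaneously. We prove that the factor two is optimal and give a matching lower bound on the number of mistakes for every KWIK-bound. When the approximation error is unknown, the optimal factor is exactly four.

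**Keywords:** KWIK learning, agnostic learning, reinforcement learning, PAC-MDP, lower bounds

## 1. Introduction

A KWIK learner (Li et al., 2011) must answer each query accurately or pass, and it sees data only when it passes. In the agnostic version, the environment lies within distance $D$ of the hypothesis class, and answers may be wrong by $rD+\epsilon$. Here $r$ is the competitiveness factor and $\epsilon$ is the slack. The KWIK-bound $B(\epsilon,\delta)$ limits the number of passes, with failure probability $\delta$.

Consider a discounted Markov decision process (MDP) with rewards in $[-1,1]$, and let $H=1/(1-\gamma)$. Write $N(\eta)$ for the number of steps at which an agent's expected return is more than $\eta$ below optimal. The main result of Szita and Szepesvári (2011, Theorem 5.6) concerns the KWIK-Rmax agent with a planner of accuracy $e_{\rm plan}$. It states that, with probability $1-2\delta$,

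$$
N\big(5H(rD+\epsilon)+e_{\rm plan}\big)=O\Big(\frac{L}{rD+\epsilon}\Big\{B(\epsilon,\delta)+\log\frac L\delta\Big\}\Big),\tag{1}
$$

where $L=\max\{1,\lceil H\log\frac1{rD+\epsilon}\rceil\}$. To our knowledge, this remains the best bound for general KWIK model learners.

We construct an agent for which, with the same probability and for all $\epsilon\in(0,1]$ at once,

$$
N\big(2H(rD+\epsilon)+e_{\rm plan}\big)\le\frac{96H}{\epsilon}\Big\{\int_{\epsilon/32}^{1/2}B(u,u\delta)\,du+\log\frac5\delta\Big\}.\tag{2}
$$

The term $2HrD$ cannot be lowered. The right-hand side is optimal up to an absolute factor and a constant rescaling of $\epsilon$. If the learner seldom changes the set on which it passes, the factor $H$ also disappears from the leading term.

### 1.1. Motivation

KWIK-Rmax divides the state-action pairs into known and unknown ones. A pair known to accuracy $2\epsilon$ attracts the agent as strongly as a pair about which nothing is known. This is the source of the extra factor $1/\epsilon$ in (1).

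For particular model classes, this factor can be avoided. Rates of order $\epsilon^{-2}$ are known for finite MDPs (Szita and Szepesvári, 2010; Lattimore and Hutter, 2012). Keeping estimators at several accuracy levels goes back at least to Auer (2002). He et al. (2021) and Wu et al. (2023) used such levels to obtain guarantees that are uniform in $\epsilon$, in the sense of Dann et al. (2017). Their results concern realizable episodic problems with linear structure or bounded eluder dimension. Vial et al. (2022) and Zhang et al. (2024) used levels for misspecified episodic linear MDPs. Amortila et al. (2024) avoided the amplification of misspecification under a coverability assumption. These works analyze specific estimators. Abernethy et al. (2013) use an arbitrary KWIK learner, but for bandit problems.

We take the idea of levels from this literature. The new difficulty is that there are no episodes, so the agent's expected return includes all its future changes of plan. Fine levels may force changes forever, and a direct analysis pays the approximation error again at each one. Our agent therefore keeps its old plans. It gradually subtracts from each plan's promised value only the optimism that has become outdated, and it follows the best remaining promise.

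### 1.2. The organization of the paper

Section 2 fixes the setting and defines graded learners. Section 3 gives the agent, a general theorem about it, the main result and the matching lower bounds. Section 4 treats an unknown approximation error, and Section 5 discusses limitations. The general theorem is proved in the text. The remaining proofs are in the Appendix.

## 2. From agnostic KWIK learning to graded learning

Fix state and action spaces $S,A$ and a discount factor $\gamma\in(0,1)$, and put $\mathcal X=S\times A$. Following Szita and Szepesvári (2011), we allow Borel spaces and take the measurability of policies and selections for granted. Logarithms are natural.

Let $\mathcal Y$ be the convex set of pairs $y=(P,R)$, where $P$ is a distribution on $S$ and $R\in[-1,1]$. Define

$$
\|y-y'\|=|R-R'|+\gamma H\,|P-P'|(S),\qquad y[V]=R+\gamma\int V\,dP .
$$

This is the norm underlying (1). If $\|V\|_\infty\le H$, then

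$$
|y[V]|\le H,\qquad |y[V]-y'[V]|\le\|y-y'\|.\tag{3}
$$

For an MDP $M$, let $M(x)\in\mathcal Y$ consist of the next-state distribution and mean reward at $x$. For a class $\mathcal H$ of maps $\mathcal X\to\mathcal Y$ and a class $\mathcal G$ of MDPs, put

$$
\Delta(M,\mathcal H)=\inf_{h\in\mathcal H}\sup_x\|M(x)-h(x)\|,\qquad \Delta(\mathcal G,\mathcal H)=\sup_{M\in\mathcal G}\Delta(M,\mathcal H).
$$

At step $t\ge1$ the agent visits $x_t=(s_t,a_t)$ and receives $R_t\in[-1,1]$. Let $\mathcal F_t$ be generated by the history up to and including $s_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. With $V^*$ the optimal value function, define

$$
U_t=\mathbb E_t\sum_{i\ge t}\gamma^{i-t}R_i,\qquad g_t=V^*(s_t)-U_t,\qquad N(\eta)=\#\{t:g_t>\eta\}.
$$

### 2.1. Agnostic KWIK learners

A learner holds a prediction function $\mathcal X\to\mathcal Y\cup\{\perp\}$, determined by the examples it has received. An adversary chooses inputs adaptively. Whenever the answer is $\perp$ (a *pass*), the learner receives a reward and next state drawn from $M$ at that input.

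**Definition 2.1** *Let $\Delta(\mathcal G,\mathcal H)\le D$. A learner is a $(D,r,u,\delta)$-learner for $(\mathcal H,\mathcal G)$ with bounds $(B,C)$ if, for every $M\in\mathcal G$ and every adversary, the following hold with probability at least $1-\delta$:*

- *every answer other than $\perp$ is within $rD+u$ of the truth;*
- *there are at most $B$ passes;*
- *the set of inputs mapped to $\perp$ changes at most $C$ times.*

The third condition adds no assumption, since $C=B$ is always valid. A planner also consults the learner at pairs that are never visited. The following standard observation permits this.

**Lemma 2.2** *Run such a learner along the trajectory of any agent in $M\in\mathcal G$, starting at a fixed step. With probability at least $1-\delta$, both bounds hold, and every prediction function it holds is $(rD+u)$-accurate wherever it does not pass.*

### 2.2. Graded learners

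At step $t$, a *graded learner* supplies $\mathcal F_t$-measurable sets $K_{k,t}\subseteq\mathcal X$ for $k=0,1,\dots$, and an $\mathcal F_t$-measurable model $\hat M_t:K_{0,t}\to\mathcal Y$. Level $k$ *passes* at $t$ if $x_t\notin K_{k,t}$. It is *revised* at $t\ge2$ if $K_{k,t}\ne K_{k,t-1}$. A level may be revised only at a step immediately following one of its passes. The *width* at $x$ is

$$
\beta_t(x)=\sum_{k\ge1}2^{-k}\,\mathbb I\{x\notin K_{k,t}\}.
$$

**Definition 2.3** *A graded learner has floor $e\ge0$, finite bounds $(B_k,C_k)_{k\ge0}$ and failure probability $\delta$ in $M$ if the following holds for every agent with probability at least $1-\delta$. Each level $k$ passes at most $B_k$ times and is revised at most $C_k$ times, and at every step $t$,*

$$
\|\hat M_t(x)-M(x)\|\le e+\beta_t(x)\quad\text{for all }x\in K_{0,t}.\tag{4}
$$

## 3. Reinforcement learning with graded learners

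### 3.1. An agent that keeps its old plans

We express optimism through an enlarged action set, as in Jaksch et al. (2010). The MDP $\tilde M_t$ has state space $S$. Its actions at $s$ are pairs $(a,y)$, where $y\in\mathcal Y$ specifies the reward and transition, subject to two rules:

- If $(s,a)\in K_{0,t}$, any $y$ with $\|y-\hat M_t(s,a)\|\le\beta_t(s,a)$ is allowed.
- Otherwise only $y=(\delta_s,1)$ is allowed, which stays at $s$ and pays $1$.

The planner maps an MDP to a stationary, possibly randomized, policy that is $e_{\rm plan}$-optimal at every state. Let $\pi_t$ be its output for $\tilde M_t$, and let $V_t$ be the value function of $\pi_t$ in $\tilde M_t$. We call $(\pi_t,V_t)$ *plan $t$*. Note that $\|V_t\|_\infty\le H$.

Plan $j\le t$ is *live* at step $t$ if level $0$ did not pass during steps $j,\dots,t-1$. Let $\sigma_k(j)$ be the first step after $j$ at which level $k$ is revised, or $\infty$ if there is none. The *penalty* of plan $j$ at step $t$ is

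$$
p_{j,t}=2H\sum_{k\ge1}2^{-k}\Big(1-\gamma^{(t-\sigma_k(j))_+}\Big).
$$

It depends only on the past, and $p_{t,t}=0$.

> **Algorithm 1: Graded-Rmax.** For $t=1,2,\dots$:
>
> 1. Form $\tilde M_t$ and compute plan $t$.
> 2. Choose a live plan $j$ maximizing $V_j(s_t)-p_{j,t}$, taking the latest in case of a tie.
> 3. Draw $(a_t,y_t)\sim\pi_j(\cdot\mid s_t)$. Execute $a_t$ and discard $y_t$.
> 4. Give $(x_t,R_t,s_{t+1})$ to the levels that pass at $x_t$.

Without penalties, step 2 is a form of the policy switching of Chang et al. (2004). The penalties let us compare values computed in different optimistic models. The algorithm uses neither the floor nor the bounds.

### 3.2. A general theorem on graded learners

**Theorem 3.1** *Run Graded-Rmax with a graded learner that has floor $e$, bounds $(B_k,C_k)$ and failure probability $\delta$ in $M$. Put*

$$
\Lambda_n=HB_0+\sum_{k=1}^n2^{-k}(B_k+HC_k).
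$$

*With probability at least $1-2\delta$, for all $n\ge0$,*

$$
\sum_{t\ge1}\big(g_t-e_{\rm plan}-2He-4H2^{-n}\big)_+\le12H\Lambda_n+32H^2\log\frac5\delta.\tag{5}
$$

*On the same event, if $0<\epsilon\le1$ and $n$ is the least integer with $2^{-n}\le\epsilon/4$, then*

$$
N\big(2H(e+\epsilon)+e_{\rm plan}\big)\le\frac{12\Lambda_n+32H\log(5/\delta)}{\epsilon}.\tag{6}
$$

Two lemmas prepare the proof. The first says that the newest plan is nearly optimistic.

**Lemma 3.2** *If (4) holds at step $t$, then $V_t\ge V^*-He-e_{\rm plan}$.*

The second bounds anticipated costs in terms of realized costs. It does not truncate the horizon, which removes the logarithm in (1). Its proof uses the moment argument of Khasminskii (1959).

**Lemma 3.3** *Let $z_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, with $\sum_tz_t\le m$ almost surely. If $X_t=\mathbb E_t\sum_{i\ge t}\gamma^{i-t}z_i$, then*

$$
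\mathbb E\exp\Big(\frac1{4H^2}\sum_{t\ge1}X_t\Big)\le2^{1+m/H}.
$$

**Proof of Theorem 3.1.** We assign a cost to each level, bound $g_t$ by the anticipated costs, and then sum over time.

*Step 1: costs.* Let $\tau$ be the first step at which (4) fails or some level exceeds one of its bounds. Then $\mathbb P(\tau<\infty)\le\delta$, and the event $\{\tau\le t\}$ is determined by $\mathcal F_t$ and $a_t$. Call $t$ a *break* if $t=\tau$, or if $t<\tau$ and level $0$ passes at $t$. There are at most $B_0+1$ breaks.

Let $z_{0,t}=\gamma^{t-i}$, where $i\le t$ is the latest break. For $k\ge1$, let

$$
z_{k,t}=\begin{cases}0&\text{if }t\ge\tau,\\ 1&\text{if }t<\tau\text{ and level }k\text{ passes at }t,\\ \gamma^{t-i}&\text{otherwise, where }i\le t\text{ is the latest revision of level }k.\end{cases}
$$

In both definitions, $\gamma^{t-i}$ is read as $0$ if there is no such $i$. These variables are $\mathcal F_{t+1}$-measurable. On every run, $\sum_tz_{k,t}\le m_k$, where

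$$
m_0=H(B_0+1),\qquad m_k=B_k+HC_k\quad(k\ge1).
$$

Put $X_{k,t}=\mathbb E_t\sum_{i\ge t}\gamma^{i-t}z_{k,i}$, so that $X_{k,t}\le H$.

*Step 2: one transition.* Let $j$ be the plan chosen at step $t$. Define $W_t=V_j(s_t)-p_{j,t}$ and $\Gamma_t=W_t-U_t$. Since $V_t(s_t)\le W_t\le H$, we have $|\Gamma_t|\le2H$. The Bellman equation of $\pi_j$ in $\tilde M_j$ gives

$$
\Gamma_t=\mathbb E_t\big[y_t[V_j]-p_{j,t}-R_t-\gamma U_{t+1}\big].\tag{7}
$$

The expression in brackets is always at most $2H$.

Work on $\{\tau\ge t\}$, and let $F$ be the event that $t$ is not a break. It is determined by $\mathcal F_t$ and $a_t$. On $F$ we have $x_t\in K_{0,t}=K_{0,j}$, and (4) holds at step $j$. Hence $\|y_t-M(x_t)\|\le e+2\beta_j(x_t)$, and (3) yields

$$
y_t[V_j]\le\mathbb E\big[R_t+\gamma V_j(s_{t+1})\mid\mathcal F_t,a_t\big]+e+2\beta_j(x_t).
$$

On $F$, plan $j$ is still live at step $t+1$, so $V_j(s_{t+1})\le W_{t+1}+p_{j,t+1}$. Substituting into (7), we obtain

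$$
\Gamma_t\le\mathbb E_t\big[2H\,\mathbb I_{F^c}+\mathbb I_F\,(e+d_t+\gamma\Gamma_{t+1})\big],\qquad d_t=2\beta_j(x_t)-p_{j,t}+\gamma p_{j,t+1}.\tag{8}
$$

Consider the contribution of level $k\ge1$ to $d_t$ on $F$. If $\sigma_k(j)>t$, both penalty terms vanish and $K_{k,j}=K_{k,t}$. The contribution is then $2^{1-k}\mathbb I\{x_t\notin K_{k,t}\}$. If instead $l=t-\sigma_k(j)\ge0$, it is at most

$$
2^{1-k}\big[1-H(1-\gamma^l)+\gamma H(1-\gamma^{l+1})\big]=2^{1-k}(1+\gamma)\gamma^l,
$$

and $\gamma^l\le z_{k,t}$. Therefore $d_t\le4\sum_{k\ge1}2^{-k}z_{k,t}$ on $F$.

*Step 3: the gap.* Let $\theta$ be the first break at or after $t$, with $\gamma^\infty=0$. On $F$ we have $\tau\ge t+1$, so (8) can be iterated. Since $\Gamma$ is bounded, on $\{\tau\ge t\}$ this gives

$$
\Gamma_t\le He+4\sum_{k\ge1}2^{-k}X_{k,t}+2H\,\mathbb E_t\gamma^{\theta-t}.
$$

We have $z_{0,i}\ge\gamma^{i-\theta}$ for $i\ge\theta$. Thus $\sum_{i\ge t}\gamma^{i-t}z_{0,i}\ge\gamma^{\theta-t}H/(1+\gamma)$, and the last term is at most $4X_{0,t}$.

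On $\{\tau=\infty\}$, Lemma 3.2 gives $W_t\ge V^*(s_t)-He-e_{\rm plan}$. On this event, for all $t$ and $n$,

$$
g_t\le e_{\rm plan}+2He+4H2^{-n}+4\sum_{k=0}^n2^{-k}X_{k,t}.\tag{9}
$$

*Step 4: summation.* Define

$$
Y_k=\Big(\frac1{4H^2}\sum_tX_{k,t}-\frac{m_k\log2}{H}\Big)_+ .
$$

Lemma 3.3 gives $\mathbb E\exp(Y_k)\le3$. The weights $2^{-k-1}$, $k\ge0$, sum to one. By Jensen's and Markov's inequalities, $\sum_k2^{-k-1}Y_k\le\log(3/\delta)$ with probability at least $1-\delta$. In that case, for all $n$,

$$
4\sum_{k=0}^n2^{-k}\sum_tX_{k,t}\le16H(\Lambda_n+H)\log2+32H^2\log\frac3\delta\le12H\Lambda_n+32H^2\log\frac5\delta .
$$

Together with (9), this proves (5). Each step counted in (6) contributes at least $H\epsilon$ to the left side of (5), which proves (6). ∎

### 3.3. The Graded-Rmax construction

First let every level consist of one and the same learner. The width is then zero wherever that learner predicts, and all live plans coincide. Algorithm 1 thus becomes KWIK-Rmax. Applying Lemma 2.2, taking $B_k=C_k=B$ and letting $n\to\infty$ in (5) improves (1) without changing its algorithm or hypotheses.

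**Corollary 3.4** *Run KWIK-Rmax with a $(D,r,\epsilon,\delta)$-learner whose KWIK-bound is $B$, and put $e=rD+\epsilon$. With probability at least $1-2\delta$, for all $\eta>0$,*

$$
N(2He+\eta+e_{\rm plan})\le\frac{36H^2}{\eta}\Big\{B+\log\frac5\delta\Big\}.
$$

*In particular, $N(5He+e_{\rm plan})\le(12H/e)\{B+\log(5/\delta)\}$.*

The larger gain comes from using different learners. Let $u_k=2^{-k-1}$, and let level $k$ run a $(D,r,u_k,u_k\delta)$-learner from step $k+1$ onwards. Set $K_{k,t}=\emptyset$ for $t\le k$. For $t>k$, let $K_{k,t}$ be the set where this learner predicts. Only finitely many learners are then active at each step.

For $x\in K_{0,t}$, find the least $k$ with $x\notin K_{k,t}$, and let $\hat M_t(x)$ be the prediction of level $k-1$. This construction gives the main result.

**Theorem 3.5** *Suppose that $(\mathcal H,\mathcal G)$ has a $(D,r,u,\delta)$-learner for all $u,\delta\in(0,1/2]$, with bounds $C(u,\delta)\le B(u,\delta)$ that are nonincreasing in both arguments. Fix $\delta\le1/2$ and run the agent above in any $M\in\mathcal G$. With probability at least $1-2\delta$, for all $\epsilon\in(0,1]$,*

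$$
N\big(2H(rD+\epsilon)+e_{\rm plan}\big)\le\frac{48}\epsilon\Big\{\int_{\epsilon/32}^{1/4}(B+HC)(u,u\delta)\,du+\frac H4B\Big(\frac12,\frac\delta2\Big)+H\log\frac5\delta\Big\}.\tag{10}
$$

*In particular, (2) holds.*

To compare the bounds, suppose that $rD\le\epsilon$ and $B(u,\delta)=\tilde O(bu^{-p})$ for a fixed $p>1$. Omitting $e_{\rm plan}$ and logarithms, we have:

| Result | Mistake threshold | Number of mistakes |
|---|---|---|
| Szita and Szepesvári (2011) | $5H(rD+\epsilon)$ | $Hb\,\epsilon^{-p-1}$ |
| Theorem 3.5 | $2H(rD+\epsilon)$ | $Hb\,\epsilon^{-p}$ |
| Theorem 3.5 with $C=O(b)$ | $2H(rD+\epsilon)$ | $b\,\epsilon^{-p}+Hb\,\epsilon^{-1}$ |

In the last row, the leading term for small $\epsilon$ is the KWIK-bound itself. For an example, suppose the transitions are known and the mean reward is within $D$ of a finite class $\mathcal H$. The pairwise elimination learner of Szita and Szepesvári (2011, Theorem 4.1) has $r=2$ and $B=O(|\mathcal H|^2u^{-2}\log(|\mathcal H|/\delta))$. Its pass set changes only when a hypothesis is eliminated, so $C\le|\mathcal H|$. The mistake bound falls from $\tilde O(|\mathcal H|^2H\epsilon^{-3})$ to $\tilde O(|\mathcal H|^2(\epsilon^{-2}+H\epsilon^{-1}))$.

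No bound stated in terms of $B$ alone can substantially improve (2), whatever the shape of $B$.

**Theorem 3.6** *Let $\gamma\ge1/2$, $r\ge1$, $0\le rD\le1/2$, $0<\epsilon\le1/256$ and $0<\delta\le1/16$. Let $B:(0,1/2]\to\{1,2,\dots\}$ be nonincreasing. There is a pair $(\mathcal H,\mathcal G)$ that has a $(D,r,u,0)$-learner with KWIK-bound $B(u)$ for every $u$, and for which the following holds. For every agent there is an $M\in\mathcal G$ in which, with probability at least $3\delta$,*

$$
N\big(2H(rD+\epsilon)\big)\ge2^{-13}\,\frac H\epsilon\Big\{\int_{64\epsilon}^{1/2}B(u)\,du+\log\frac1\delta\Big\}.
$$

Below the threshold $2HrD$, no bound in terms of $B$ is possible.

**Theorem 3.7** *Let $r\ge1$, $0<rD\le1/2$, $\eta>0$ and $T\in\mathbb N$. There is a pair $(\mathcal H,\mathcal G)$ with a $(D,r,0,0)$-learner that never passes, such that every agent has $N(2HrD-\eta)\ge T$ with probability at least $1/2$ in some $M\in\mathcal G$.*

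Both lower bounds apply to agents that know $\mathcal G$ and have unlimited computation. Their proofs combine needle-in-a-haystack rewards, familiar from misspecified reinforcement learning (Du et al., 2020), with a delay before each decision (Lattimore and Hutter, 2012).

## 4. Learning with an unknown approximation error

The learners used so far must be told $D$. We now ask for a single agent whose guarantee depends on the actual distance $\Delta(M,\mathcal H)$. Adaptation of this kind is known for particular models (Foster et al., 2020; Vial et al., 2022; Zhang et al., 2024). For KWIK learners, we find its exact price in the approximation factor.

Put $\mathcal G_D=\{M\in\mathcal G:\Delta(M,\mathcal H)\le D\}$. Our agent runs learners for several values of $D$ and intersects their confidence balls until they become inconsistent. This rule is in the spirit of Lepski (1990), and Zhang et al. (2024) use a similar test.

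**Theorem 4.1** *Suppose that, for all $D>0$ and $u,\delta\in(0,1/2]$, the pair $(\mathcal H,\mathcal G_D)$ has a $(D,r,u,\delta)$-learner with KWIK-bound $B(u,\delta)$, nonincreasing in both arguments. For each $m\in\{4,5,\dots\}\cup\{\infty\}$ and $\delta\le1/2$, there is an agent with the following property. In every $M\in\mathcal G$, with probability at least $1-2\delta$, for all $\epsilon\in(0,1]$,*

$$
\begin{aligned}
&N\Big(4\big(1+\tfrac4m\big)Hr\,\Delta(M,\mathcal H)+2H\epsilon+e_{\rm plan}\Big)\\
&\qquad\le\frac{c_0H}\epsilon\Big\{\int_{\epsilon/128}^{1/8}\min\{m,1/u\}\,\big(1+B(u,u^2\delta)\big)\,du+\log\frac5\delta\Big\},
\end{aligned}
$$

*where $c_0$ is an absolute constant.*

Any fixed $m>16$ gives a factor below five and retains the saving of $1/\epsilon$, without knowledge of $D$. The choice $m=\infty$ gives the factor four, which is optimal.

**Theorem 4.2** *For every $\gamma\in(0,1)$, $r\ge1$ and $0\le c<4$, there are $\eta>0$ and a pair $(\mathcal H,\mathcal G)$ satisfying the hypothesis of Theorem 4.1 with $B\equiv0$, such that every agent has*

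$$
N\big(cHr\,\Delta(M,\mathcal H)+\eta\big)=\infty
$$

*with probability at least $1/2$ in some $M\in\mathcal G$.*

## 5. Discussion

The worst-case cost of exploration with a KWIK model learner is governed by the integral of its KWIK-bound. The unavoidable loss per step is $2rD$ when $D$ is known and $4rD$ when it is not.

These statements are optimal among guarantees based on the KWIK-bound. Algorithms for a particular class, such as finite MDPs, can use more structure and do better. The reduction also leaves unchanged the difficulty of agnostic KWIK learning itself.

Except in Corollary 3.4, our agent needs more computation than KWIK-Rmax. It plans over an enlarged action set, evaluates its policies in the models, and stores old plans. We leave open whether a bounded number of stored plans suffices, and whether the factor $\min\{m,1/u\}$ in Theorem 4.1 is necessary.

## Appendix A. Proofs

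### A.1. Proofs for Section 2

**Proof of Lemma 2.2.** Consider an adversary that simulates the agent in $M$. It knows the learner's examples, and hence its prediction function. If that function is inaccurate at some input, the adversary presents that input. Otherwise it presents $x_t$. If the learner passes, the adversary uses the resulting example as the next simulated transition. If not, it samples the transition privately.

Until the first violation of the lemma's conclusion, the simulation has the law of the actual run. Every such violation produces a violation of Definition 2.1, so its probability is at most $\delta$. ∎

### A.2. Proofs for Section 3

**Proof of Lemma 3.2.** Let $\tilde V$ be the optimal value function of $\tilde M_t$, and put $d=\sup_s(V^*(s)-\tilde V(s))_+$. Fix $x=(s,a)$.

If $x\notin K_{0,t}$, then $\tilde V(s)=H\ge M(x)[V^*]$. Otherwise, by (4), the segment from $\hat M_t(x)$ to $M(x)$ contains a point $y$ within $\beta_t(x)$ of the former and within $e$ of the latter. The action $(a,y)$ is allowed, so (3) gives

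$$
\tilde V(s)\ge y[\tilde V]\ge M(x)[\tilde V]-e\ge M(x)[V^*]-\gamma d-e.
$$

Taking suprema over $a$ and $s$ yields $d\le e+\gamma d$, that is, $d\le He$. Finally, $V_t\ge\tilde V-e_{\rm plan}$. ∎

**Proof of Lemma 3.3.** For $q=0,\dots,\lfloor m/H\rfloor$, let

$$
I_q=\Big\{t:\ qH\le\sum_{i<t}z_i<(q+1)H\Big\}.
$$

These are consecutive intervals covering all steps. Moreover, $\{t\in I_q\}\in\mathcal F_t$ and $\sum_{i\in I_q}z_i\le H+1$.

Consider $\sum_{s\in I_q}\sum_{i\ge s}\gamma^{i-s}z_i$. An index $i\in I_q$ has coefficient at most $H$. An index $l$ steps beyond the end of $I_q$ has coefficient at most $H\gamma^l$. The double sum is therefore at most $H(H+1)+H(H-1)=2H^2$ on every run.

Put $\xi_t=X_t\mathbb I\{t\in I_q\}$ and $A_q=\sum_t\xi_t$. By the tower rule, $\mathbb E_t\sum_{s\ge t}\xi_s\le2H^2$ for every $t$, and hence also at stopping times. Let $T_q$ be the first $t$ with $\sum_{i<t}z_i\ge qH$. This is a stopping time, and $\xi_t=0$ for $t<T_q$. We have

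$$
A_q^n\le n!\sum_{t_1\le\dots\le t_n}\xi_{t_1}\cdots\xi_{t_n}.
$$

Sum over $t_n$ conditionally on $\mathcal F_{t_{n-1}}$, then over $t_{n-1}$, and so on. This gives $\mathbb E[A_q^n\mid\mathcal F_{T_q}]\le n!(2H^2)^n$. Hence

$$
\mathbb E\big[\exp(A_q/(4H^2))\mid\mathcal F_{T_q}\big]\le\sum_{n\ge0}2^{-n}=2.
$$

The variables $A_0,\dots,A_{q-1}$ are $\mathcal F_{T_q}$-measurable. Conditioning successively on the at most $1+m/H$ intervals proves the lemma. ∎

**Proof of Theorem 3.5.** The failure probabilities $u_k\delta$ sum to $\delta$. Suppose the conclusion of Lemma 2.2 holds for every learner. If $k\ge1$ is the least level with $x\notin K_{k,t}$, then

$$
\|\hat M_t(x)-M(x)\|\le rD+u_{k-1}=rD+2^{-k}\le rD+\beta_t(x).
$$

We thus have a graded learner with floor $rD$ and bounds

$$
B_k=k+B(u_k,u_k\delta),\qquad C_k=1+C(u_k,u_k\delta).
$$

For nonincreasing $f\ge0$, we have $2^{-k}f(u_k)\le4\int_{u_k/2}^{u_k}f$. The integer $n$ in (6) satisfies $u_n/2>\epsilon/32$. Using $\sum_{k\ge1}2^{-k}(k+H)\le3H$, we get

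$$
\Lambda_n\le HB(1/2,\delta/2)+3H+4\int_{\epsilon/32}^{1/4}(B+HC)(u,u\delta)\,du .
$$

Since $36\le16\log(5/\delta)$, inequality (6) implies (10). To obtain (2), use $B+HC\le2HB$ and $\frac14B(1/2,\delta/2)\le\int_{1/4}^{1/2}B(u,u\delta)\,du$. ∎

**Proof of Theorem 3.6.** Put $e=rD$ and $m=B(64\epsilon)$. For $1\le i\le m$, let $v_i=\sup\{u\le1/2:B(u)\ge i\}$. Then $v_i\ge64\epsilon$ and $v_1=1/2$. Choose $w_i\in[v_i/2,v_i]\setminus\{e,2e\}$, and set $p_i=32\epsilon/w_i\le1$. Since $\sum_iv_i=\int_0^{1/2}\min\{m,B(u)\}\,du$,

$$
Z:=\sum_{i=1}^m\frac1{p_i}\ge\frac1{64\epsilon}\int_{64\epsilon}^{1/2}B(u)\,du.\tag{11}
$$

Let $\ell$ be the least integer with $\gamma^\ell\le1/2$. Then $\gamma^\ell>1/4$, and $\ell\ge H/2$ by Bernoulli's inequality. Divide time into blocks of $\ell$ steps.

*The class.* An *arm* is a pair $(i,\varsigma)\in\{1,\dots,m\}\times\{\pm1\}$. A state consists of the current time and a *label*, which is an arm or is blank. The initial label is blank. An action consists of an arm and a *guess* in $\{1,\dots,J\}$, where $J$ is fixed below.

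The label is constant within each block. Choosing arm $(i,\varsigma)$ at the last step of a block makes it the next label with probability $p_i$. Otherwise the next label is blank. Arms chosen at other steps have no effect.

An MDP in $\mathcal G$ is specified by a secret arm $(i^*,\varsigma^*)$ and a sequence $\nu\in\{1,\dots,J\}^{\mathbb N}$. Its reward at step $t$ is the sum of two terms:

- The *guess reward* is $e$ if the guess equals $\nu_t$, and $-e$ otherwise.
- The *label reward* is $\varsigma\varsigma^*w_{i^*}$ if the label is $(i^*,\varsigma)$, and $0$ for all other labels.

The class $\mathcal H$ is obtained by replacing the guess rewards $\pm e$ by $\pm(e-D)$. Thus $\Delta(\mathcal G,\mathcal H)\le D$.

*The learners.* The transitions are known. With slack $u$, predict a guess reward of $0$. Also predict a label reward of $0$ for blank labels and for indices with $w_i\le u$. For each other index $i$, pass until one example with that index in its label has been seen.

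The sets $\{\pm e\}$, $\{w_i\pm e\}$ and $\{-w_i\pm e\}$ are disjoint. This one example therefore determines the label rewards of both arms with index $i$. The error is at most $e+u$, and the number of passes is at most $\#\{i:v_i>u\}\le B(u)$.

*The gap.* It is optimal to guess correctly and always choose the secret arm. Let $h_t$ be the conditional expectation, given $\mathcal F_t$, of the discounted number of correct guesses from step $t$ onwards. Then $g_t$ equals $2e(H-h_t)$ plus a nonnegative loss for each future end-of-block choice.

Call $t$ *bad* if, given $\mathcal F_t$, the secret arm is chosen at the end of the current block with probability at most $1/2$. During the next block, the secret arm earns an expected label reward of $32\epsilon$ per step, and every other arm earns at most $0$. That block has discounted weight at least $\gamma^\ell(1-\gamma^\ell)H\ge3H/16$. Since $2e\le1$, every bad step satisfies

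$$
g_t\ge2eH-h_t+3H\epsilon.\tag{12}
$$

*Counting bad steps.* Fix $\nu$ and a number $n$ of blocks. Let $\mathbb P_0$ be the law of the run when all label rewards are zero. Let $E_i$ be the event that no label with index $i$ occurs in the first $n$ blocks.

On $E_i$, the history of these blocks has the same law under $\mathbb P_0$ as under either secret arm $(i,\pm1)$. The conditional laws of the end-of-block choices also agree. At each step, one of these two arms has conditional probability at most $1/2$. So, for each history in $E_i$, one of the two signs makes at least half of the first $n\ell$ steps bad. If $i^*=i$ and $\varsigma^*$ is uniform, at least $n\ell/2$ of these steps are therefore bad with probability at least $\mathbb P_0(E_i)/2$.

There are two ways to make this probability at least $4\delta$.

(a) Take $n=\lceil Z/4\rceil$, and draw $i^*=i$ with probability $1/(p_iZ)$. Let $n_i$ count the choices of index $i$ at the ends of the first $n-1$ blocks. Then $\mathbb P_0(E_i^c)\le p_i\,\mathbb E_{\mathbb P_0}n_i$. The average of $\mathbb P_0(E_{i^*}^c)$ is at most $(n-1)/Z\le1/4$. The probability in question is thus at least $3/8\ge4\delta$.

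(b) Take $i^*=1$ and $n=\lceil\log(1/(8\delta))/(256\epsilon)\rceil$. Since $p_1\le128\epsilon\le1/2$,

$$
\mathbb P_0(E_1)\ge(1-p_1)^{n-1}\ge\exp(-256\epsilon(n-1))\ge8\delta.
$$

Use the option with the larger $n$. By (11), $\ell\ge H/2$ and $\log(1/(8\delta))\ge\frac14\log(1/\delta)$, the number $n\ell/2$ is at least the bound in the theorem.

*The guesses.* Choose $J\ge n\ell/(\epsilon\delta)$, and draw the $\nu_t$ uniformly and independently. The guess at step $t$ is independent of $\nu_t$. Averaging over $\nu$ and the run therefore gives $\mathbb Eh_t=H/J$. By Markov's inequality and a union bound, $h_t<H\epsilon$ for all $t\le n\ell$, except with probability $\delta$.

By (12), with probability at least $3\delta$ there are at least $n\ell/2$ steps with $g_t>2H(e+\epsilon)$. This holds for a random member of $\mathcal G$, and hence for some fixed member. ∎

**Proof of Theorem 3.7.** Use the preceding class without arms or labels, and take $J\ge2TH/\eta$. Predicting reward $0$ has error $e=rD$ and requires no passes. We have $g_t=2e(H-h_t)\ge2eH-h_t$.

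For uniformly random $\nu$, the probability that $h_t\ge\eta$ for some $t\le T$ is at most $TH/(J\eta)\le1/2$. Some fixed $\nu$ therefore has the required property. ∎

### A.3. Proofs for Section 4

**Proof of Theorem 4.1.** In this proof, let $u_k=2^{-k-3}$ and $m_k=\min\{m,1/(2u_k)\}$. From step $k+1$ onwards, level $k$ runs an $(iu_k/r,\,r,\,u_k,\,u_k^2\delta)$-learner for each $i=1,\dots,m_k$. Each learner is updated only when it passes, and is retired once it exceeds its KWIK-bound.

Set $K_{k,t}=\emptyset$ for $t\le k$. For $t>k$, let $K_{k,t}$ be the set where all unretired learners of level $k$ predict. On every run, this level obeys the bounds

$$
B_k=C_k=k+m_k\big(1+B(u_k,u_k^2\delta)\big).
$$

Each active learner $(k,i)$ that predicts at $x$ defines a closed ball in $\mathcal Y$ of radius $(i+1)u_k$ around its prediction. Order these finitely many balls by decreasing $iu_k$. Take the longest initial segment with nonempty intersection, and let $\hat M_t(x)$ be a point of that intersection. If there are no balls, choose any point.

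Put $d=r\Delta(M,\mathcal H)$. We may assume $d<1/2$, because $g_t\le2H$ always. Call learner $(k,i)$ *sound* if $iu_k\ge d$. Since $\sum_km_ku_k^2\le1$, Lemma 2.2 shows that, with probability at least $1-\delta$, all sound learners are always accurate and never retire. Their balls come first in the ordering and contain $M(x)$. Consequently, $\hat M_t(x)$ lies in all of them.

Let $x\in K_{0,t}$, and let $k\ge1$ be least with $x\notin K_{k,t}$. Take the largest $l\le k-1$ with $m_lu_l\ge d$. It exists because $m_0u_0=1/2$. Level $l$ has a sound learner of radius at most $d+2u_l$, and this learner predicts at $x$. Therefore

$$
\|\hat M_t(x)-M(x)\|\le2d+4u_l .
$$

If $l=k-1$, then $4u_l=2^{-k}\le\beta_t(x)$. Otherwise $m_{l+1}u_{l+1}<d<1/2$. This forces $m_{l+1}=m<\infty$ and gives $4u_l<8d/m$. The graded learner thus has floor $2d(1+4/m)$.

Apply (6). We have $\Lambda_n\le2H\sum_{k=0}^n2^{-k}B_k$ and $u_n/2>\epsilon/128$. For nonincreasing $f\ge0$, we also have $2^{-k}f(u_k)\le16\int_{u_k/2}^{u_k}f$. Taking $f(u)=\min\{m,1/u\}(1+B(u,u^2\delta))$ completes the proof. ∎

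**Proof of Theorem 4.2.** Choose $p\in(0,1/4)$ with $1-4p>c/4$, and an integer $\ell$ with $\gamma^\ell\le p$. Choose

$$
0<\eta<\min\big\{\gamma^\ell p^{\ell+2},\ H(1-4p-c/4)\big\}.
$$

*The class.* The states are $1,2,\dots$, visited in this order, and the actions are $\pm1$. For $\omega\in[0,1]^{\mathbb N}$, the MDP $M_\omega$ pays a reward in $\{\pm1\}$ with mean $a(\omega_t-2p)/2$ for action $a$ in state $t$. The distance between $M_\omega$ and $M_{\omega'}$ is $\|\omega-\omega'\|_\infty/2$. Write $M^\circ$ for the MDP with $\omega\equiv p$.

Let $\mathcal G$ contain $M^\circ$ and all $M_\omega$ with $\omega$ binary and not identically zero. Let $\mathcal H$ contain $M^\circ$ and all $M_\omega$ with entries in $\{1/(2r),\,1-1/(2r)\}$. Then $\Delta(M^\circ,\mathcal H)=0$, and $r\Delta(M,\mathcal H)=1/4$ for every other $M\in\mathcal G$.

If $rD<1/4$, a learner for $\mathcal G_D$ can predict $M^\circ$. Otherwise it can predict the MDP with $\omega\equiv1/2$, with error at most $1/4$. No passes are needed.

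*The two cases.* Draw the $\omega_t$ independently from the Bernoulli distribution with mean $p$. Each state is visited once, and its reward law is affine in $\omega_t$. The history in this random MDP therefore has exactly the same law as in $M^\circ$.

Let $E_t$ be the event $\omega_t=\dots=\omega_{t+\ell-1}=1$. It has probability $p^\ell$ and is independent of $\mathcal F_t$. Almost surely, it occurs for infinitely many $t$. Let $q_t$ be the probability, given $\mathcal F_t$ and $E_t$, that the agent plays $+1$ at some step among $t,\dots,t+\ell-1$. This is a function of the history alone, and further conditioning on the other coordinates of $\omega$ does not change it.

In $M^\circ$, playing $+1$ loses $p$. The gap in $M^\circ$ is thus at least $\gamma^\ell p^{\ell+1}q_t$. If $N(\eta)=\infty$ with probability at least $1/2$ in $M^\circ$, we are done. Otherwise, with probability greater than $1/2$, we have $q_t\le p$ for all large $t$.

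In $M_\omega$, playing $-1$ loses $1-2p$ wherever $\omega_t=1$. Whenever $E_t$ holds and $q_t\le p$, the gap in $M_\omega$ is therefore at least

$$
(1-p)(1-2p)(1-\gamma^\ell)H\ge(1-4p)H>\frac{cH}4+\eta .
$$

With probability greater than $1/2$, this happens infinitely often. By Fubini's theorem, the same is true for some fixed nonzero binary $\omega$. Since $r\Delta(M_\omega,\mathcal H)=1/4$, the theorem follows. ∎
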